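# The best constant and the largest neighborhood in set-valued perturbation stability of metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ and $G$ be closed-graph mappings between Banach spaces. Suppose that $F$ is metrically regular with constant $c$ on a given product of balls, that $G$ is Hausdorff Lipschitz with constant $k<1/c$, and that the value of $G$ at the reference point has diameter at most $\delta$. We compute the regularity constant of $F+G$, in the worst case over all such mappings and spaces, on every product of open balls around the reference point. The formula shows exactly where the constant $c/(1-ck)$ is guaranteed and where any finite constant is. For a fixed range space, the formula is exact for all data if and only if the unit ball contains three points with mutual distances arbitrarily close to $2$. In every other space it overestimates by an unbounded factor as the data vary. Where the worst case is finite, we also compute it for convex-valued perturbations. For Hilbert range spaces we compute it for a range of data near the critical diameter.

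**Keywords** Metric regularity · Set-valued perturbation · Best constant · Neighborhood of regularity · P-convexity

**Mathematics Subject Classification (2010)** 49J53 · 49K40 · 46B20

## 1 Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces and $B(x,r)$ is a closed ball. We write $d(x,A)$ for the distance from $x$ to $A$, with $d(x,\emptyset)=\infty$, and $e(A,A'):=\sup_{x\in A}d(x,A')$ for the excess. A mapping $F:X\rightrightarrows Y$ has graph $\operatorname{gph}F$ and inverse $F^{-1}$. It is **metrically regular** on $U\times V$ with constant $\kappa$ if $d(x,F^{-1}(y))\le\kappa\,d(y,F(x))$ for all $(x,y)\in U\times V$.

We translate all reference points to the origin and consider $F,G:X\rightrightarrows Y$ with $0\in F(0)\cap G(0)$ such that
$$d(x,F^{-1}(y))\le c\,d(y,F(x))\quad\text{for all }(x,y)\in B(0,a)\times B(0,b),\tag{1}$$
$$e(G(x),G(x'))\le k\|x-x'\|\quad\text{for all }x,x'\in B(0,a).\tag{2}$$
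Here $a,b,c,k>0$ and $q:=ck<1$. We put $H:=F+G$ and $\tau:=c/(1-q)$.

If $\operatorname{gph}F$ is closed and $G$ is single-valued, the extended Lyusternik–Graves theorem says that $H$ is metrically regular near $(0,0)$ with constant $\tau$. This is false for general set-valued $G$ [4, Example 5I.1]. It can be restored by assuming sum-stability [10] or, as Adly, Cibulka and Ngai showed [1, Theorem 3.2], a bound on $\operatorname{diam}G(0)$. He and Xu relaxed that bound.

**Theorem 1** ([7, Theorem 5]) *If $F$ and $G$ have closed graphs, (1) and (2) hold, and $\operatorname{diam}G(0)<b$, then $H$ is metrically regular with constant $\tau$ on some neighborhood of $(0,0)$.*

The argument of [7] works with points satisfying $\|x\|\le r$, $\|y\|\le r$ and $d(y,H(x))<r$, where
$$r<\min\Big\{\frac a{c+2\tau+2},\ \frac a{\tau(c+1)k},\ \frac{b-\operatorname{diam}G(0)}{(2\tau+1)k+1}\Big\}.\tag{3}$$

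The constant $\tau$ cannot be lowered; Gfrerer and Kruger [5, Theorem 3.1] prove a strong form of this in Asplund spaces. We therefore ask how large the neighborhood can be, and what constant must replace $\tau$ on larger ones. Explicit sufficient conditions on neighborhoods appear in [4, Section 5G] and [3] for single-valued perturbations. A semilocal result for set-valued perturbations is [2, Theorem 5.3]. We know of no matching lower bounds.

This paper answers both questions in the worst case over all Banach spaces (Theorem 2 and Corollary 1). The upper bound uses the classical iteration of Graves [6] and Nadler [9], started from three different places. Our main construction shows that nothing better than these three attempts is available.

Whether the worst case occurs in a given space depends on a packing property that goes back to Kottman [8]. The space $Y$ is **$P(3)$-convex** if there is $\omega\in(0,2)$ such that among any three points of its unit ball, two are at distance at most $2-\omega$. Uniformly convex spaces have this property. The spaces $\ell_1^n$ and $\ell_\infty^n$ with $n\ge2$ do not, and neither does any nonreflexive space [8]. Our formula is exact for all data precisely when $Y$ is not $P(3)$-convex (Theorems 2 and 3).

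For $P(3)$-convex spaces we determine when the best constant is finite and bound it on both sides, but we do not compute it for all data. Theorem 4 treats convex-valued perturbations, and Theorem 5 treats Hilbert spaces near the critical diameter.

## 2 The best constant of local metric regularity under set-valued perturbations

Fix $a,b,c,k$ as above, and let $\delta\ge0$ and $\alpha,\beta>0$. Call $(F,G)$ **admissible** if both graphs are closed, $0\in F(0)\cap G(0)$, (1) and (2) hold, and $\operatorname{diam}G(0)\le\delta$. Let $K_{X,Y}$ be the infimum of all $\kappa>0$ such that every admissible pair satisfies
$$d(x,H^{-1}(y))\le\kappa\,d(y,H(x))\quad\text{whenever }\|x\|<\alpha,\ \|y\|<\beta,$$
with $\inf\emptyset=\infty$. Set
$$R_\delta:=\min\Big\{a,\frac{b-\beta-\delta}k\Big\},\qquad R_0:=\min\Big\{a,\frac{b-\beta}k\Big\},$$
$$s:=R_\delta-\alpha,\qquad s_0:=R_0-\alpha,\qquad L:=\alpha+\tau\beta,\qquad D:=\tau(\delta+2k\alpha).$$
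Note that $s\le s_0\le s+\delta/k$. If
$$\tau\beta\le R_0\quad\text{and}\quad s>0,\tag{4}$$
define
$$K^*:=\tau\max\Big\{1,\ \frac{\min\{L,\,D+s\}}{s},\ \frac{L}{\max\{s,\,s_0-D\}}\Big\}.\tag{5}$$
If (4) fails, put $K^*:=\infty$. We shall prove that $K^*$ is the largest value of $K_{X,Y}$.

The first lemma is the standard iteration, with its region of validity recorded.

**Lemma 1** *Let $(F,G)$ be admissible, $v\in F(x)$, $z\in G(x)$, $y\in Y$ and $\rho:=\|y-v-z\|$. If*
$$\|x\|+\tau\rho<a\quad\text{and}\quad\|y-z\|+k\tau\rho<b,\tag{6}$$
*then $d(x,H^{-1}(y))\le\tau\rho$.*

*Proof* We may assume $\rho>0$. Take $c'>c$ and $k'>k$ with $q':=c'k'<1$ such that (6) still holds with $k'$ and $\tau':=c'/(1-q')$. Start from $(x_0,v_0,z_0):=(x,v,z)$. Given $(x_n,v_n,z_n)$ with $\|y-v_n-z_n\|\le q'^n\rho$, put $v_{n+1}:=y-z_n$. By (1) and (2), choose $x_{n+1}\in F^{-1}(v_{n+1})$ and $z_{n+1}\in G(x_{n+1})$ with
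$$\|x_{n+1}-x_n\|\le c'q'^n\rho,\qquad\|z_{n+1}-z_n\|\le q'^{n+1}\rho .$$
Then $\|y-v_{n+1}-z_{n+1}\|\le q'^{n+1}\rho$. Summation gives $\|x_n-x\|\le\tau'\rho$ and $\|z_n-z\|\le k'\tau'\rho$ at every stage. Hence $\|x_n\|<a$ and $\|y-z_n\|<b$, which justifies each use of (1) and (2).

The sequence $(x_n,z_n)$ converges to some $(x^*,z^*)$. Since the graphs are closed, $y-z^*\in F(x^*)$ and $z^*\in G(x^*)$. Thus $d(x,H^{-1}(y))\le\tau'\rho$. Let $c'\downarrow c$ and $k'\downarrow k$. □

We can start this iteration at the origin, at the given triple, or at the given point $x$ with another element of $G(x)$.

**Proposition 1** *Assume (4). Let $(F,G)$ be admissible, $\|x\|<\alpha$, $\|y\|<\beta$, $v\in F(x)$ and $z\in G(x)$. Put $\rho:=\|y-v-z\|$, $t:=\tau\rho$ and $E:=d(x,H^{-1}(y))$. Then*

*(i) $E\le L$;*

*(ii) $E\le t$ if $t\le s$;*

*(iii) $E\le\tau(\|y-v\|+k\alpha)\le t+D$ if $t+D\le s_0$.*

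*Proof* By (4), $\tau\|y\|<a$ and $\|y\|+k\tau\|y\|<b$. Lemma 1 at the triple $(0,0,0)$ gives $d(0,H^{-1}(y))\le\tau\|y\|$, and (i) follows.

By (2), $\|z\|\le\delta+k\alpha$. If $t\le s$, then $\|x\|+t<a$ and $\|y-z\|+kt<\beta+\delta+k(\alpha+s)\le b$. So Lemma 1 gives (ii).

Since $d(0,G(x))\le k\|x\|<k\alpha$, there is $z'\in G(x)$ with $\|z'\|\le k\alpha$. The number $\rho':=\|y-v-z'\|$ satisfies
$$\tau\rho'\le\tau(\|y-v\|+k\alpha)\le t+D.\tag{7}$$
If $t+D\le s_0$, then $\|x\|+\tau\rho'<a$ and $\|y-z'\|+k\tau\rho'<\beta+k(\alpha+s_0)\le b$. Lemma 1 at $(x,v,z')$ gives (iii). □

We turn to the examples. Given $t>0$, call $M\le\infty$ **attainable** if for each $M'<M$ there are an admissible pair and points $x,y$ with
$$\|x\|\le\alpha,\quad\|y\|\le\beta,\quad d(y,H(x))\le t/\tau,\quad d(x,H^{-1}(y))\ge M'.$$

**Proposition 2** *Let $\alpha\le a$ and $t>0$. The following values $M$ are attainable, and each gives $K_{X,Y}\ge\tau M/t$.*

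*(a) In all spaces, with single-valued $G$: the value $\min\{L,t\}$; the value $L$ if $t>s_0$; and the value $\infty$ if $t>s_0$ and $\tau\beta>R_0$.*

*(b) In all spaces: the value $\min\{L,D-t\}$ if $t>s$.*

*(c) If $Y$ is not $P(3)$-convex: the value $\min\{L,D+t\}$ if $t>s$, and the value $L$ if $t>\max\{s,s_0-D\}$.*

*Proof* Each condition on $t$ persists when $\alpha$ and $\beta$ are slightly decreased, and the finite values $M$ depend continuously on $(\alpha,\beta)$. Hence attainability implies the bound on $K_{X,Y}$, although the latter is defined with open balls.

It suffices to treat $X=\mathbb R$. For general $X$, choose a unit vector $x_0$ and a norm-one functional $f$ with $f(x_0)=1$. Transfer $F$ to the line $\mathbb Rx_0$ and use $G\circ f$ on $B(0,a)$, with empty values elsewhere. This preserves admissibility and the distances in question.

Put $\rho:=t/\tau$. For vectors $u_1,\dots,u_4$ in the unit ball of $Y$, to be chosen below, define the $k$-Lipschitz functions
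$$g_0(x):=\begin{cases}kx\,u_3,&x\le0,\\ kx\,u_2,&x\ge0,\end{cases}\qquad
g_1(x):=\begin{cases}\delta u_1+kx\,u_3,&x\le0,\\(\delta+kx)u_1,&0\le x\le\alpha,\\(\delta+k\alpha)u_1-k(x-\alpha)u_3,&x\ge\alpha.\end{cases}$$
Let $G(x):=\{g_0(x),g_1(x)\}$ for $|x|\le a$, and $G(x):=\emptyset$ otherwise. Set
$$y:=\beta u_3,\qquad v:=y-g_1(\alpha)+\rho u_4,\qquad\varphi_-(w):=-c\|w\|,\qquad\varphi_+(w):=\alpha+c\|w-v\|,$$
$$\operatorname{gph}F:=\{(\varphi_-(w),w):\|w\|\le b\}\cup\{(\varphi_+(w),w):\|w\|\le b\}\cup\{(\alpha,v)\}.$$
Every point of $\operatorname{gph}F$ has the form $(\varphi_\pm(w),w)$, and $\varphi_\pm$ are $c$-Lipschitz on $Y$. This gives (1). Both graphs are closed and $G(0)=\{0,\delta u_1\}$, so the pair is admissible. Moreover, $d(y,H(\alpha))\le\rho$.

Every $x\in H^{-1}(y)$ satisfies $|x|\le a$ and $x=\varphi_\pm(y-g_i(x))$ for some sign and some $i$. Call such an $x$ a solution of type $(\pm,i)$. Unless $x=\alpha$, it also satisfies $\|y-g_i(x)\|\le b$. Solutions of type $(-,i)$ have $x\le0$, where
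$$y-g_i(x)=(\beta+k|x|)u_3-i\delta u_1.\tag{8}$$
Solutions of type $(+,i)$ have $x\ge\alpha$, where
$$y-g_1(x)=(\beta+k(x-\alpha))u_3-(\delta+k\alpha)u_1,\qquad y-g_1(x)-v=k(x-\alpha)u_3-\rho u_4,\tag{9}$$
$$y-g_0(x)=\beta u_3-kx\,u_2,\qquad y-g_0(x)-v=(\delta+k\alpha)u_1-kx\,u_2-\rho u_4.\tag{10}$$

(b) Take a unit vector $u_3$, and let $u_2=u_3$ and $u_1=u_4=-u_3$. By (8), a solution of type $(-,i)$ satisfies $|x|\ge c(\beta+k|x|)$. Thus $x\le-\tau\beta$, and its distance from $\alpha$ is at least $L$. By (9), a solution of type $(+,1)$ satisfies $x=\alpha+t$ and $x\le R_\delta$, which is impossible if $t>s$. By (10), a solution of type $(+,0)$ satisfies $x-\alpha\ge c(\delta+k\alpha+kx-\rho)$, that is, $x-\alpha\ge D-t$.

(a) Use the same vectors, replace $\delta$ by $0$ in the construction, and omit $g_0$. The only possible solutions are $-\tau\beta$, which requires $\tau\beta\le R_0$, and $\alpha+t$, which requires $t\le s_0$.

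(c) Given $\theta\in(0,1)$, choose $u_1,u_2,u_3$ with mutual distances at least $1+\theta$, and let $u_4=u_2$. For distinct $i,j\le3$, a norming functional of $u_i-u_j$ is at least $\theta$ at both $u_i$ and $-u_j$. Hence
$$\|\lambda u_i-\mu u_j\|\ge\theta(\lambda+\mu)\quad\text{for all }\lambda,\mu\ge0.$$
All vectors in (8)–(10) have this form. With $\tau_\theta:=c\theta/(1-q\theta)$, the solutions therefore satisfy
$$\begin{aligned}
&\text{type }(-,i):&&x\le-\tau_\theta\beta;\\
&\text{type }(+,1):&&\alpha+\tau_\theta\rho\le x\le a,\qquad\theta(\beta+\delta+kx)\le b;\\
&\text{type }(+,0):&&\alpha+\tau_\theta(\rho+\delta+2k\alpha)\le x\le a,\qquad\theta(\beta+kx)\le b.
\end{aligned}$$
For $\theta$ close to $1$, type $(+,1)$ is impossible if $t>s$, and type $(+,0)$ is impossible if $t+D>s_0$. Letting $\theta\uparrow1$ proves (c). □

In these examples $\operatorname{gph}H$ is also closed, so they meet the closedness assumptions of both stability theorems of [7].

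**Theorem 2** *For all $X$ and $Y$ we have $K_{X,Y}\le K^*$. Equality holds if $Y$ is not $P(3)$-convex or if $\delta=0$. In all spaces, $K_{X,Y}$ is finite if and only if (4) holds, and then*
$$K_{X,Y}\ge\tau\max\Big\{1,\ \frac{\min\{L,\,D-s\}}s,\ \frac L{s_0}\Big\}.\tag{11}$$

*Proof* Suppose that (4) fails. Since $K_{X,Y}$ is nondecreasing in $\alpha$ and (4) fails at $\alpha=a$, we may assume $\alpha\le a$. If $\tau\beta>R_0$, then $K_{X,Y}=\infty$ by Proposition 2(a). If $s\le0$, the same follows from Proposition 2(b) as $t\downarrow0$, because $L,D>0$.

Now assume (4) and use the notation of Proposition 1, with $t>0$. That proposition gives
$$\frac Et\le\begin{cases}1,&t\le s,\\ \min\{L,D+t\}/t,&s<t\le s_0-D,\\ L/t,&t>\max\{s,s_0-D\}.\end{cases}$$
The last two expressions decrease in $t$, so $E\le K^*\rho$. This is trivial for $\rho=0$. Taking the infimum over $v$ and $z$ gives $K_{X,Y}\le K^*$.

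Inequality (11) follows from Proposition 2(a), with $t\downarrow0$ and $t\downarrow s_0$, and from Proposition 2(b), with $t\downarrow s$. If $\delta=0$, then $s_0=s$ and the right sides of (5) and (11) both equal $\tau\max\{1,L/s\}$. If $Y$ is not $P(3)$-convex, Proposition 2(c) with $t\downarrow s$ and $t\downarrow\max\{s,s_0-D\}$ gives the last two terms of (5). □

For $\delta=0$ the extremal perturbations can be taken single-valued. So, under (4), $\tau\max\{1,L/s\}$ is also the exact constant in the extended Lyusternik–Graves theorem, in every pair of spaces.

We can now read off the largest neighborhood for Theorem 1 and the best replacement for (3).

**Corollary 1** *Let $\delta<b$.*

*(i) We have $K_{X,Y}=\tau$ whenever*
$$2\alpha+\tau\beta\le a\quad\text{and}\quad 2k\alpha+\frac\beta{1-ck}\le b-\delta.\tag{12}$$
*Condition (12) is also necessary if $Y$ is not $P(3)$-convex, or $\delta=0$, or $\delta\ge\frac{2(1-q)}{2-q}\,b$.*

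*(ii) Let*
$$r^*:=\min\Big\{\frac a{1+\tau},\ \frac{b-\delta}{1+k+k\tau}\Big\}.$$
*If $r\le r^*$, every admissible pair satisfies $d(x,H^{-1}(y))\le\tau d(y,H(x))$ whenever $\|x\|\le r$, $\|y\|\le r$ and $d(y,H(x))<r$. If $Y$ is not $P(3)$-convex, this is false for every $r>r^*$.*

*Proof* (i) Since $1+k\tau=1/(1-q)$, condition (12) says that $L\le s$. This implies (4), and by (5) it is equivalent to $K^*=\tau$. Theorem 2 now gives everything except the last case of necessity. In that case $k\tau\delta\ge2(b-\delta)$, so $D>\tau\delta>2s$. If $L>s$, then either (4) fails or (11) gives $K_{X,Y}>\tau$.

(ii) Let $r\le r^*$, and take $v\in F(x)$ and $z\in G(x)$ with $\|y-v-z\|<r$. Since $\|z\|\le\delta+kr$, condition (6) holds, and Lemma 1 gives the first claim. If $r>r^*$, choose $\alpha=\beta\in(r^*,\min\{r,a\})$. Then $s<\tau\alpha$, so we can pick $t$ with $\max\{s,0\}<t<\tau\alpha$. Now $t/\tau<r$ and $\min\{L,D+t\}>t$, and Proposition 2(c) gives a counterexample. □

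The geometric assumption in Theorem 2 is necessary for equality at all data. Without it, $K^*$ is not even correct up to a constant factor.

**Theorem 3** *If $Y$ is $P(3)$-convex, then for every $X$ the infimum of $K_{X,Y}/K^*$ over all data satisfying (4) is zero.*

*Proof* Let $\omega$ be as in the definition of $P(3)$-convexity. For $0<q<\omega/5$ and $0<\varepsilon<1$, take
$$a=10,\quad b=2q+2q^2+q\varepsilon,\quad c=\alpha=1,\quad k=\beta=q,\quad\delta=2q^2 .$$
Then $\tau q<1$, $s=\varepsilon$, $s_0=\varepsilon+2q$, $L=1+\tau q$, and $D=2\tau q(1+q)\in(2q,2)$. Thus (4) holds, $s_0-D<s$, and $K^*=\tau L/\varepsilon$.

In the setting of Proposition 1, we claim that $\rho\le q^2$ implies $E\le t+D$. Suppose not, and take $z'$ and $\rho'$ as in (7). Then Lemma 1 applies at neither $(x,v,z)$ nor $(x,v,z')$. Since $\|x\|+t+D<a$, this means that
$$\|y-z\|+\tau q\rho\ge b,\qquad\|y-z'\|+\tau q\rho'\ge b.\tag{13}$$
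As $\|z\|\le q+2q^2$, there is $u_1$ in the unit ball with $\|z-qu_1\|\le2q^2$. The points $u_2:=z'/q$ and $u_3:=y/q$ also lie in the unit ball, and $\rho'\le q\|u_1-u_2\|+3q^2$. So (13) gives
$$\|u_3-u_1\|\ge2-\tau q^2,\qquad\|u_3-u_2\|+\tau q\big(\|u_1-u_2\|+3q\big)\ge2+2q.$$
Bounding each norm in the second inequality by $2$ in turn, we obtain
$$\|u_1-u_2\|\ge2-5q,\qquad\|u_3-u_2\|\ge2-5\tau q^2.$$
All three distances exceed $2-\omega$. This contradiction proves the claim.

The claim and Proposition 1(i),(ii) give $K_{X,Y}\le\max\{\tau(1+D/\varepsilon),\,L/q^2\}$. Hence
$$\limsup_{\varepsilon\downarrow0}\frac{K_{X,Y}}{K^*}\le\frac DL\le 2\tau q(1+q),$$
which tends to zero with $q$. □

By (11), the best constant grows like $1/s$ in every space as $s\downarrow0$ with $L$ and $D$ fixed. Convex values can prevent this. Define $K^{\rm co}_{X,Y}$ in the same way as $K_{X,Y}$, using only the admissible pairs in which $G$ is convex-valued.

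**Theorem 4** *Assume (4). Let $\nu:=\min\{1,kD/\delta\}$, with $\nu:=1$ if $\delta=0$. Then*
$$K^{\rm co}_{X,Y}\le\tau\max\Big\{1,\ \frac L{\nu s+(1-\nu)\min\{L,s_0\}}\Big\},$$
*with equality for $Y=\ell_\infty^2$ and every $X$.*

*Proof* Denote the denominator by $t_*$ and use the notation of Proposition 1. If $t\le s$ or $t\ge t_*$, that proposition gives $E\le t\max\{1,L/t_*\}$. Suppose $s<t<t_*$. Then $\nu<1$, and we put
$$\lambda:=\frac{k(t-s)}{(1-\nu)\delta},\qquad\ell:=t+\lambda D=s+\frac{\lambda\delta}k=\frac{t-\nu s}{1-\nu}.$$
We have $\ell\le\min\{L,s_0\}\le s+\delta/k$, so $\lambda\le1$. With $z'$ as in (7), the point $z_\lambda:=(1-\lambda)z+\lambda z'$ belongs to $G(x)$. It satisfies $\tau\|y-v-z_\lambda\|\le\ell$ and
$$\|y-z_\lambda\|+k\ell<\beta+(1-\lambda)\delta+k\alpha+ks+\lambda\delta\le b.$$
Also $\|x\|+\ell<a$, so Lemma 1 gives $E\le\ell$. The ratio $\ell/t$ increases with $t$ and is at most $L/t_*$ at $t=t_*$. This proves the upper bound.

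Proposition 2(a) gives $K^{\rm co}_{X,Y}\ge\tau$. For the other term, let $t>t_*$ and use the construction of Proposition 2 in $\ell_\infty^2$ with
$$u_1=(-1,1),\qquad u_3=(1,1),\qquad u_2=u_4=-u_3.$$
Replace $G(x)$ by its convex hull; the pair remains admissible. Let $z=(1-\lambda)g_1(x)+\lambda g_0(x)$ with $\lambda\in[0,1]$. By (8)–(10), for $x\le0$ and for $x\ge\alpha$ the first coordinate of $y-z$ is $\beta+(1-\lambda)\delta+k|x|$. For $x\ge\alpha$ the second coordinate of $y-z-v$ is $\rho+k(x-\alpha)+\lambda(\delta+2k\alpha)$.

Thus a solution on $\varphi_-$ has $x\le-\tau\beta$. A solution $x=\alpha+\ell$ on $\varphi_+$ satisfies
$$t+\lambda D\le\ell\le\min\{s_0,\ s+\lambda\delta/k\}.$$
Since $D\ge\nu\delta/k$, it follows that $t\le\ell-\nu(\ell-s)=\nu s+(1-\nu)\ell$. Together with $t>t_*$ and $\ell\le s_0$, this forces $\ell>L$. Hence $d(\alpha,H^{-1}(y))\ge L$. As in Proposition 2, we obtain $K^{\rm co}_{X,Y}\ge\tau L/t$. Let $t\downarrow t_*$. □

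Finally, we show that in Hilbert spaces the lower bound (11) can be the exact value. For this we shorten the first step of the iteration.

**Lemma 2** *Let $(F,G)$ be admissible, $v\in F(x)$, $z\in G(x)$, $h:=y-v-z$ and $\rho:=\|h\|>0$. Let $\sigma\in(0,1)$ and $A:=q(1-\sigma)\rho$. Suppose that $\|x\|+\tau\rho<a$, $\|y-z-\sigma h\|\le b$ and*
$$\sup_{\|w\|\le1}\big(\|y-z+Aw\|+k\tau\|\sigma h+Aw\|\big)<b.\tag{14}$$
*Then $d(x,H^{-1}(y))\le\tau\rho$.*

*Proof* Put $v':=y-z-\sigma h=v+(1-\sigma)h$. For small $\varepsilon>0$, (1) gives $x'\in F^{-1}(v')$ with $\|x'-x\|<(1+\varepsilon)c(1-\sigma)\rho$ and $\|x'\|<a$. By (2), there is $z'=z-(1+\varepsilon)Aw\in G(x')$ with $\|w\|\le1$. The new residual is $\rho'=\|\sigma h+(1+\varepsilon)Aw\|$. Since $c+\tau q=\tau$,
$$\|x'-x\|+\tau\rho'\le(1+\varepsilon)\tau\rho.$$
For small $\varepsilon$, this inequality and (14) show that Lemma 1 applies at $(x',v',z')$. Hence $d(x,H^{-1}(y))\le(1+\varepsilon)\tau\rho$. Let $\varepsilon\downarrow0$. □

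**Theorem 5** *Let $Y$ be a Hilbert space. Assume (4), $s_0>D$ and $s\le q\tau\delta/32$, and put $N:=\min\{L,D-s\}/s$. Then*
$$\tau\max\{1,N\}\le K_{X,Y}\le\tau\max\Big\{1,\ N,\ \frac L{s_0-D}\Big\}.$$
*In particular, $K_{X,Y}=\tau N$ whenever $N\ge\max\{1,L/(s_0-D)\}$.*

*Proof* The lower bound is contained in (11). For the upper bound, note first that $s\le D/32<s_0$. Thus $R_\delta<a$, and
$$b=\beta+m+k\tau\rho_1,\quad\text{where }m:=\delta+k\alpha,\ \ \rho_1:=s/\tau.$$
Also $\delta/k\ge s_0-s>\tau\delta/2$, so $k\tau<2$.

Use the notation of Proposition 1. The required estimate is clear if $E\le t$, and it follows from $E\le L$ if $t\ge s_0-D$. So assume $E>t$ and $t<s_0-D$. Then $t>s$, and hence $E\le tL/s$. It remains to show that
$$E\le t(D-s)/s.\tag{15}$$
If $t\ge2s$, this follows from $E\le t+D$ and $D\ge4s$. We may therefore assume $\rho_1<\rho<2\rho_1$, which implies $\rho\le m/2$.

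Write $z=-mu$ and $h=y-v-z=\rho p$, where $\|u\|\le1=\|p\|$. Take $\sigma:=q/2$ in Lemma 2. We have $\|x\|+t<a$ and $\|y-z-\sigma h\|\le\beta+m+q\rho_1\le b$. Since $E>t$, condition (14) must fail. As $\|y\|<\beta$, some $w$ in the unit ball satisfies
$$\beta+\|mu+Aw\|+k\tau\|\sigma\rho p+Aw\|\ge b.$$
Define the nonnegative numbers
$$\Delta_1:=m+A-\|mu+Aw\|,\qquad\Delta_2:=\sigma\rho+A-\|\sigma\rho p+Aw\|.$$
The identity $A+k\tau(\sigma\rho+A)=k\tau\rho$ gives $\Delta_1+k\tau\Delta_2\le k\tau(\rho-\rho_1)$. Therefore $\Delta_1+\Delta_2\le2(\rho-\rho_1)$.

For vectors $w_1,w_2$ in a Hilbert space and real $\lambda,\mu$,
$$\|\lambda w_1+\mu w_2\|^2=(\lambda+\mu)(\lambda\|w_1\|^2+\mu\|w_2\|^2)-\lambda\mu\|w_1-w_2\|^2.\tag{16}$$
If $\lambda,\mu>0$ and $\|w_1\|,\|w_2\|\le1$, it follows that
$$\lambda+\mu-\|\lambda w_1+\mu w_2\|\ge\tfrac14\min\{\lambda,\mu\}\|w_1-w_2\|^2.$$
Since $m\ge A\ge\sigma\rho=q\rho/2$, we obtain
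$$\rho\|u-p\|^2\le2\rho\big(\|u-w\|^2+\|p-w\|^2\big)\le\frac{16}q(\Delta_1+\Delta_2)\le\frac{32}q(\rho-\rho_1).$$

Next, (16) with $\lambda=m$ and $\mu=-\rho$ gives
$$\|y-v\|^2=\|mu-\rho p\|^2\le(m-\rho)^2+m\rho\|u-p\|^2.$$
As $\rho\le m/2$, this yields $\|y-v\|\le m-\rho+\rho\|u-p\|^2$. Finally, Proposition 1(iii) and $32/q\le D/s$ give
$$E\le D-t+\frac{32}q(t-s)\le D-t+\frac Ds(t-s)=\frac{t(D-s)}s,$$
which is (15). □

We close with two numerical examples.

**Example 1** The data of [7, Example 1] are $a=\frac16$, $b=\frac14$, $c=\frac35$, $k=1$ and $\delta=\frac15$, so $\tau=\frac32$. Condition (4) reduces to $\alpha+\beta<\frac1{20}$, and then $L<D-s$. By (5) and (11), in every pair of spaces
$$K_{X,Y}=\frac32\max\Big\{1,\ \frac{20\alpha+30\beta}{1-20\alpha-20\beta}\Big\}.$$
These data guarantee the constant $\frac32$ exactly when $40\alpha+50\beta\le1$. They guarantee no finite constant once $\alpha+\beta\ge\frac1{20}$.

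**Example 2** Let $a=6$, $b=2.101$, $c=\delta=\beta=1$, $k=\frac15$ and $\alpha=\frac12$. Then $\tau=\frac54$, $s=0.005$, $s_0=5.005$, $L=\frac74$ and $D=\frac32$. The best constant is $301\tau$ for $Y=\ell_\infty^2$ by Theorem 2, and $299\tau$ for every Hilbert space $Y$ by Theorem 5. For convex-valued perturbations, Theorem 4 shows that it is less than $1.43\tau$ in all spaces.
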